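# Translation Invariant Sinkhorn for All Csiszár Divergences: Mass Matching and Sharp Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unbalanced optimal transport (UOT) replaces the marginal constraints of optimal transport by Csiszár divergences. For Kullback–Leibler (KL) penalties, Séjourné, Vialard and Peyré proved that a translation invariant Sinkhorn algorithm converges at least at the Birkhoff rate of the balanced problem. We show that their algorithm loses this property for other divergences, smooth or not, and we restore it for all of them. Our first contribution is an iteration which chooses the translation so that two consecutive Sinkhorn updates carry the same mass. It coincides with the known algorithm for KL and contracts at the Birkhoff rate for every pair of entropies, including total variation and range constraints. Its contraction factor is sharp for every such pair. Our second contribution consists of two finer estimates, which also strengthen the KL theorem: a contraction of the dual gap at each step, and a rate in which the Birkhoff coefficient is replaced by the maximal correlation of the optimal plan. Our last contribution bounds the overall number of kernel products, uniformly in the divergences.

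## 1 Introduction

**Unbalanced optimal transport.** UOT compares positive measures while allowing mass to be created or destroyed [12]. Let $\alpha\in\mathbb R^N$ and $\beta\in\mathbb R^M$ have positive entries, let $C\in\mathbb R^{N\times M}$ and let $\epsilon>0$. The entropic problem [4] is
$$\mathrm{UOT}(\alpha,\beta)\triangleq\inf_{\pi\ge0}\ \langle\pi,C\rangle+\epsilon\,\mathrm{KL}(\pi|\alpha\otimes\beta)+D_{\varphi_1}(\pi_1|\alpha)+D_{\varphi_2}(\pi_2|\beta),$$
where $\pi_1,\pi_2$ are the marginals of $\pi$. We write $m(\cdot)$ for the total mass.

**Csiszár divergences.** An entropy is a convex, lower semicontinuous function $\varphi:\mathbb R_+\to[0,+\infty]$ with $\varphi(1)=0$. It defines $D_\varphi(\mu|\alpha)\triangleq\sum_i\alpha_i\varphi(\mu_i/\alpha_i)$. Standard choices are KL, $\rho(x\log x-x+1)$; total variation (TV), $\rho|x-1|$; the Berg entropy, $\rho(x-1-\log x)$; and the range constraint $\iota_{[a,b]}$. Balanced transport corresponds to $\iota_{\{1\}}$.

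**The dual problem.** Set $\pi(f,g)\triangleq e^{(f\oplus g-C)/\epsilon}\alpha\otimes\beta$ and $Z(f,g)\triangleq m(\pi(f,g))$. The dual problem maximizes
$$\mathcal F_\epsilon(f,g)\triangleq-\langle\alpha,\varphi_1^*(-f)\rangle-\langle\beta,\varphi_2^*(-g)\rangle-\epsilon Z(f,g)+\epsilon\, m(\alpha)m(\beta).$$
Our only assumption is that a maximizer $(f^\star,g^\star)$ exists. By Fenchel–Rockafellar duality, this holds when the relative interiors of $m(\alpha)\operatorname{dom}\varphi_1$ and $m(\beta)\operatorname{dom}\varphi_2$ meet, hence always for KL, TV and Berg. By strict convexity of the exponential, all optimal pairs have the same sum $f^\star\oplus g^\star$. We write $\pi^\star\triangleq\pi(f^\star,g^\star)$ and $m^\star\triangleq m(\pi^\star)$.

**Sinkhorn's algorithm.** Define
$$(Pg)_i\triangleq\epsilon\log\sum_j\beta_je^{(g_j-C_{ij})/\epsilon},\qquad (Qf)_j\triangleq\epsilon\log\sum_i\alpha_ie^{(f_i-C_{ij})/\epsilon},$$
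and the anisotropic proximal maps, which act on vectors entrywise,
$$A_k(p)\triangleq\operatorname*{argmin}_{y\in\mathbb R}\ \epsilon e^{(p-y)/\epsilon}+\varphi_k^*(y).$$
The partial maximizers of $\mathcal F_\epsilon$ are $S_1g\triangleq-A_1(Pg)$ and $S_2f\triangleq-A_2(Qf)$. Sinkhorn's algorithm applies them in turn [4, 14].

Let $\theta_k\in[0,1]$ be the Lipschitz constant of $A_k$. It equals $\rho/(\rho+\epsilon)$ for KL, and $1$ for TV, Berg and range constraints. Set
$$\Delta\triangleq\max_{i,j,k,l}(C_{ij}+C_{kl}-C_{il}-C_{kj}),\qquad\kappa\triangleq\tanh\frac{\Delta}{4\epsilon},\qquad\bar\kappa\triangleq\theta_1\theta_2\kappa^2<1 .$$
The balanced iteration contracts by the Birkhoff rate $\kappa^2$ [6]. With KL penalties it contracts by $\theta_1\theta_2$ [4, 13], which tends to $1$ as $\rho\to\infty$.

**Translation invariant Sinkhorn.** Séjourné, Vialard and Peyré [16] obtain both factors at once. Their $\mathcal H$-Sinkhorn algorithm alternately maximizes $\mathcal H_\epsilon(f,g)\triangleq\sup_\lambda\mathcal F_\epsilon(f+\lambda,g-\lambda)$. For KL penalties, their Theorem 1 bounds the error after $t$ iterations by an absolute constant times $\bar\kappa^t\|f_0-f^\star\|_\star$, where $\|h\|_\star\triangleq\frac12(\max h-\min h)$; see also [15]. The proof uses the linearity of $A_k$, which is special to KL. For smooth entropies they also propose a $\mathcal G$-Sinkhorn algorithm, without a rate.

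**Other divergences.** The plain iteration converges linearly when the maps $A_k$ are contractions on compact sets [14, Proposition 9]. This excludes TV and range constraints, and the rate depends on the entropies. Genans [8] accelerates a gradient method for a $\chi^2$ penalty, with a local iteration count that grows like $\sqrt{\rho/\epsilon}$. Andrade, Peyré and Poon [1] prove that $\mathcal H_\epsilon$ is strongly concave on an anchored bounded set for general entropies, and deduce statistical bounds. We know of no Sinkhorn scheme whose linear rate has been shown to be independent of the entropies.

**Contributions.** Section 2 introduces a monotone scalar equation for the translation and proves a sign property of its solutions. Section 3 first shows that $\mathcal G$- and $\mathcal H$-Sinkhorn can be arbitrarily slow for TV and Berg, even when $\bar\kappa=0$. It then defines $\mathcal M$-Sinkhorn, which is $\mathcal H$-Sinkhorn in the KL case. Our main result, Theorem 1, gives the rate $\bar\kappa$ for all entropies, together with the two finer estimates. Section 4 accounts for the cost of the scalar equation. It also gives a variant that needs $O(\log(1/\eta)/(1-\bar\kappa))$ kernel products to reduce the dual gap by a factor $\eta$, whatever the entropies.

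## 2 Properties of the mass defect

In all proofs we take $\epsilon=1$, which amounts to dividing $C,f,g,\varphi_k$ by $\epsilon$. We write
$$\operatorname{osc}h\triangleq\max h-\min h,\qquad\|h\|_\circ\triangleq\|h^+\|_\infty+\|h^-\|_\infty .$$
The norm $\|h\|_\circ$ dominates both $\operatorname{osc}h$ and $\|h\|_\infty$. We say that $h$ *changes sign* if $\min h\le0\le\max h$. In that case $\|h\|_\circ=\operatorname{osc}h$.

**Standard facts.** We use the following three properties.

**(a)** One has $y=A_k(p)$ if and only if $e^{p-y}\in\partial\varphi_k^*(y)$. Since $\partial\varphi^*_k$ is monotone, both $A_k$ and $I-A_k$ are nondecreasing. In particular, $\|A_kp-A_kp'\|_\circ\le\theta_k\|p-p'\|_\circ$.

**(b)** The maps $P$ and $Q$ preserve order and commute with the addition of constants. Let $K$ be obtained from $e^{-C}$ or its transpose by positive row and column scalings. Birkhoff's theorem ([2], [11, Theorem 2.9]) states that
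$$\operatorname{osc}(\log Kv-\log Kv')\le\kappa\operatorname{osc}(\log v-\log v')\quad\text{for all }v,v'>0,$$
and that $\kappa$ is the best constant. Thus $P$ and $Q$ contract $\operatorname{osc}$ by $\kappa$, which is the constant $\kappa_\epsilon(\alpha)=\kappa_\epsilon(\beta)$ of [16].

**(c)** A pair is optimal if and only if $f=S_1g$ and $g=S_2f$, because the nonsmooth part of $\mathcal F_\epsilon$ is separable.

**The mass defect.** Given $f$, translate it by $\lambda$, perform two Sinkhorn updates, and compare the masses of the two resulting plans:
$$D_f(\lambda)\triangleq Z(f+\lambda,g_\lambda)-Z(S_1g_\lambda,g_\lambda),\qquad g_\lambda\triangleq S_2(f+\lambda).\tag{1}$$

**Proposition 1.** *The function $D_f$ is continuous and nondecreasing. For every optimal $f^\star$,*
$$D_f\big(\min(Qf^\star-Qf)\big)\le0\le D_f\big(\max(Qf^\star-Qf)\big).\tag{2}$$
*If $\lambda$ is any zero of $D_f$, there is an optimal pair for which $Q(f+\lambda)-Qf^\star$ changes sign. For this pair,*
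$$\|g_\lambda-g^\star\|_\circ\le\theta_2\kappa\operatorname{osc}(f-f^\star).\tag{3}$$

*Proof.* For $q\in\mathbb R^M$ put
$$a(q)\triangleq\langle\beta,e^{(I-A_2)(q)}\rangle,\qquad b(q)\triangleq\langle\alpha,e^{(I-A_1)(P(-A_2q))}\rangle,$$
so that $D_f(\lambda)=(a-b)(Qf+\lambda)$. By (a) and (b), these functions are continuous, $a$ preserves order and $b$ reverses it. At $q^\star\triangleq Qf^\star$ both equal $m^\star$. This proves the first two claims.

Let $\lambda$ be a zero and let $q=Qf+\lambda$. Suppose that $c\triangleq\min(q-q^\star)>0$. Then
$$a(q)\ge a(q^\star+c)\ge m^\star\ge b(q^\star+c)\ge b(q)=a(q),$$
so all these numbers are equal. Each summand of $a$ and $b$ is monotone, so the equalities hold term by term.

The equality $a(q^\star+c)=a(q^\star)$ gives $S_2(f^\star+c)=g^\star-c$. The equality $b(q^\star+c)=b(q^\star)$ then gives $S_1(g^\star-c)=f^\star+c$. By (c), the pair $(f^\star+c,g^\star-c)$ is optimal, and $\min(q-Q(f^\star+c))=0$. If $\max(q-q^\star)<0$, the same argument applies with $c$ equal to this maximum.

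For the optimal pair so obtained,
$$\|g_\lambda-g^\star\|_\circ\le\theta_2\|q-Qf^\star\|_\circ=\theta_2\operatorname{osc}(Qf-Qf^\star)\le\theta_2\kappa\operatorname{osc}(f-f^\star).\qquad\square$$

A nonlinear $A_2$ can turn a constant error into an oscillating one, and thereby undo the contraction of $Q$. The change of sign prevents this, and equation (1) enforces it without any knowledge of $f^\star$.

## 3 Mass-matched Sinkhorn

**$\mathcal F$-, $\mathcal G$- and $\mathcal H$-Sinkhorn.** The three algorithms of [16] are block maximizations of $\mathcal F_\epsilon$. The plain one, $\mathcal F$-Sinkhorn, maximizes in $g$ and then in $f$. The $\mathcal G$ version adds a maximization along the line $(f+\lambda,g-\lambda)$. The $\mathcal H$ version maximizes over $(f+\mathbb R)\times\mathbb R^M$ and then over $\mathbb R^N\times(g+\mathbb R)$. For general entropies, none of them has a rate controlled by $\kappa$.

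**Proposition 2.** *Let $\epsilon=\rho=1$, and let $\varphi_1=\varphi_2$ be either TV or the Berg entropy. For every $\gamma\in(0,1)$ there is a $2\times2$ problem with $\kappa=0$ and a unique optimal pair such that, for each of the three algorithms, no constant $K$ gives*
$$\|f_t-f^\star\|_\infty\le K\gamma^t\|f_0-f^\star\|_\infty$$
*for all $t$ and all $f_0$ near $f^\star$. For TV one can take $0\le C\le4$.*

The proof is in Appendix A.5.

**$\mathcal M$-Sinkhorn.** Define $D'_g$ as in (1), with the two sides exchanged. Starting from any $f_0$, iterate
$$\begin{aligned}\bar g_t&=S_2(f_t+\lambda_t),&&\text{where }D_{f_t}(\lambda_t)=0,\\ f_{t+1}&=S_1(\bar g_t+\lambda'_t),&&\text{where }D'_{\bar g_t}(\lambda'_t)=0,\end{aligned}$$
and report the pair $(f_t,g_t)$ with $g_t\triangleq S_2f_t$. Zeros exist by (2), and any of them may be used. Adding a constant to the input of a half-step does not change its possible outputs, so the scheme is translation invariant.

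**Proposition 3.** *For penalties $\rho_1\mathrm{KL}$ and $\rho_2\mathrm{KL}$ and $t\ge1$, the pair $(f_t,g_t)$ is the translated $\mathcal H$-Sinkhorn iterate, taken after the update of the second potential.*

*Proof.* Since $A_k$ is linear, both schemes agree with $\mathcal F$-Sinkhorn up to additive constants. Since $(I-A_k)/\epsilon=A_k/\rho_k$, the mass equation reads $\langle\alpha,e^{-f_t/\rho_1}\rangle=\langle\beta,e^{-g_t/\rho_2}\rangle$. Together with $g_t=S_2f_t$, this is the optimality condition for the strictly concave function $\mathcal F_\epsilon$ on $(f_t+\mathbb R)\times\mathbb R^M$. $\square$

To state the main result, let $\delta_1(f)\triangleq\max\mathcal F_\epsilon-\mathcal F_\epsilon(f,S_2f)$ be the dual gap. Let $\sigma$ be the maximal correlation of the optimal plan, that is, the second singular value of the matrix $\big(\pi^\star_{ij}/\sqrt{\pi^\star_{1,i}\pi^\star_{2,j}}\big)$.

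**Theorem 1.** *Let $\varphi_1,\varphi_2$ be arbitrary entropies. From any $f_0$, the iterates of $\mathcal M$-Sinkhorn satisfy the following.*

*(i) For every $t\ge1$,*
$$\|f_t\oplus g_t-f^\star\oplus g^\star\|_\infty\le2\bar\kappa^t\|f_0-f^\star\|_\star,$$
$$\min_{(f^\star,g^\star)\ \mathrm{optimal}}\ \|f_t-f^\star\|_\infty+\|g_t-g^\star\|_\infty\le2(1+\theta_2)\bar\kappa^t\|f_0-f^\star\|_\star .$$

*(ii) Whenever $\delta_1(f_t)$ is finite, in particular for $t\geq1$,*
$$\delta_1(f_{t+1})\le\theta_1\theta_2\kappa^4\,\delta_1(f_t).$$

*(iii) One has $\sigma\le\kappa$ and, with a constant depending on the problem and on $f_0$,*
$$\|f_t\oplus g_t-f^\star\oplus g^\star\|_\infty=O\big((\theta_1\theta_2\sigma^2)^t\big).$$

*Proof.* See Appendices A.1–A.4. $\square$

Part (i) removes the KL hypothesis from [16, Theorem 1] with no loss in the rate. In particular, one iteration solves the problems of Proposition 2. For the sum of the two norms, [16] states the constant $2$. Appendix A.6 shows that the factor $1+\theta_2$ is needed already for KL.

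By Proposition 3, parts (ii) and (iii) also apply to the original KL algorithm. Unlike $\kappa$, which is set by the worst $2\times2$ minor of the kernel, $\sigma$ takes the weights into account. For balanced problems, the rate $\sigma^2$ is due to Knight [9]. Part (iii) needs no differentiability of the updates.

**Sharpness.** The worst-case factor $\bar\kappa$ of this scheme cannot be lowered for any pair of entropies.

**Proposition 4.** *Fix $\varphi_1,\varphi_2,\epsilon,\Delta$ and $0<\gamma<\bar\kappa$. There is a $2\times2$ problem with these parameters on which $\mathcal M$-Sinkhorn satisfies $\|f_t-f^\star\|_\star\ge\gamma^t\|f_0-f^\star\|_\star$ for all $t$ and all $f_0$ near $f^\star$.*

The proof is in Appendix A.6.

**Extensions.** The proof of Theorem 1 does not use that all points share the same entropy. It therefore covers spatially varying penalties, with $\theta_k$ the largest Lipschitz constant on side $k$.

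## 4 Cost of the iterations

A *kernel product* is one evaluation of $P$ or $Q$, and costs $O(NM)$. We count a scalar proximal evaluation as $O(1)$. For KL, the zero of $D_f$ is explicit. In general, a direct evaluation of $D_f$ takes one kernel product. We give three ways of controlling this cost.

**Piecewise affine updates.** For TV, $A_k$ is the projection onto $[-\rho,\rho]$. For a range constraint, $I-A_k$ is the projection onto $[\epsilon\log a,\epsilon\log b]$.

**Proposition 5.** *Suppose that $A_2$ is piecewise affine with $O(1)$ pieces. After $O(NM+M\log M)$ arithmetic operations, each evaluation of $D_f$ costs $O(N+M)$.*

*Proof.* Compute and sort $q=Qf$. For each slope $\vartheta$ of $A_2$, store the prefix sums of the columns $\beta_je^{-\vartheta q_j-C_{\cdot j}}$ in this order. For a given $\lambda$, the indices $j$ for which $q_j+\lambda$ lies in a given piece are consecutive. Hence $e^{Pg_\lambda}$ is a linear combination of $O(1)$ stored vectors. $\square$

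Such a half-step thus reduces to a scalar equation with linear cost per evaluation, like the translation step of $\mathcal G$-Sinkhorn.

**Inexact translations.** For arbitrary entropies, a fixed number of bisection steps per half-step almost preserves the rate.

**Proposition 6.** *Suppose that $\|f-f^\star\|_\circ\le R$ for some optimal $f^\star$. Run $n$ bisection steps for $D_f$ on $[-R,R]$, and let $\hat\lambda$ be the midpoint of the last interval. Then, for some optimal $g^\star$,*
$$\|g_{\hat\lambda}-g^\star\|_\circ\le\theta_2(\kappa+2^{-n})R .$$

*Proof.* By (b) and (2), $D_f(-R)\le0\le D_f(R)$. So $\hat\lambda$ lies within $2^{-n}R$ of a zero $\lambda$. The entries of $g_{\hat\lambda}-g_\lambda$ have a common sign, whence $\|g_{\hat\lambda}-g_\lambda\|_\circ\le\theta_22^{-n}R$. Adding (3) gives the claim. $\square$

Using this bound as the next radius yields the rate $\theta_1\theta_2(\kappa+2^{-n})^2$ with $2n+2$ kernel products per iteration.

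**A variant with four kernel products.** One can also keep the kernel out of the scalar equation. We combine mass matching with the simultaneous, averaged update used in symmetric matrix scaling [5, 10].

Let $\tilde A_k$ be the map $A_k$ with $\epsilon/2$ in place of $\epsilon$. Given $f$, put $g=S_2f$ and $\pi=\pi(f,g)$, and define
$$f^\lambda\triangleq-\tilde A_1\big(\tfrac12(Pg-f+\lambda)\big),\qquad g^\lambda\triangleq-\tilde A_2\big(\tfrac12(Qf-g-\lambda)\big).$$
Solve
$$\big\langle\pi_1,e^{(2(f^\lambda-f)+\lambda)/\epsilon}\big\rangle=\big\langle\pi_2,e^{(2(g^\lambda-g)-\lambda)/\epsilon}\big\rangle\tag{4}$$
and return $f^+\triangleq S_1S_2f^\lambda$. This takes four kernel products, and each evaluation of (4) costs $O(N+M)$. There is no parameter to tune.

**Proposition 7.** *For arbitrary entropies, (4) is a monotone equation and has a solution. If $\delta_1(f)<\infty$, then*
$$\delta_1(f^+)\le\theta_1\theta_2\,\frac{1+\kappa}2\,\delta_1(f)\le\Big(1-\frac{1-\bar\kappa}4\Big)\delta_1(f).$$

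The proof is in Appendix B. Thus $\lceil4\log(1/\eta)/(1-\bar\kappa)\rceil$ iterations reduce the dual gap by a factor $\eta$.

## 5 Conclusion

Matching the masses of consecutive updates gives unbalanced Sinkhorn iterations the Birkhoff rate for every Csiszár divergence. Choosing the translation by maximizing $\mathcal F_\epsilon$ does not. As in the balanced case, $\kappa$ is exponentially close to $1$ when $\epsilon\ll\Delta$. By Proposition 4, a better worst-case factor requires assumptions on the data or a different scheme.

## A Appendix of Section 3 – Mass-matched Sinkhorn

Each statement about the half-step $f\mapsto g$ also holds with the two sides exchanged. Recall that $\epsilon=1$.

### A.1 Proof of Theorem 1(i)

The quantity $\operatorname{osc}(f-f^\star)$ does not depend on the choice of optimal pair. Applying (3) to $2t$ half-steps therefore gives an optimal pair with
$$\|f_t-f^\star\|_\circ\le L\triangleq2\bar\kappa^t\|f_0-f^\star\|_\star .$$
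So the entries of $f_t-f^\star$ lie in an interval $[l_-,l_+]$ that contains $0$ and has length at most $L$. By (b) and (a), the entries of $g_t-g^\star$ lie in $[-\theta_2l_+,-\theta_2l_-]$. Both estimates follow. $\square$

### A.2 Two lemmas

Write
$$\Phi_1(f)\triangleq\langle\alpha,\varphi_1^*(-f)\rangle,\qquad\Phi_2(g)\triangleq\langle\beta,\varphi_2^*(-g)\rangle,\qquad J\triangleq\Phi_1+\Phi_2+Z.$$
Then $J$ is $-\mathcal F_\epsilon$ up to a constant. Let $J^\star\triangleq\min J$, and set
$$\Gamma(q)\triangleq\sum_j\beta_j\psi(q_j),\qquad\psi(p)\triangleq\min_y\ e^{p-y}+\varphi_2^*(y).$$
Thus $\delta_1(f)=\Phi_1(f)+\Gamma(Qf)-J^\star$. Similarly, put $\delta_2(g)\triangleq J(S_1g,g)-J^\star$.

To a pair $(u,g)$ we attach the mass $m=Z(u,g)$, the probability matrix $\bar\pi=\pi(u,g)/m$, its marginals $\mu,\nu$, and the conditional expectations
$$(Tv)_j\triangleq\sum_i\bar\pi_{ij}v_i/\nu_j,\qquad(T^*w)_i\triangleq\sum_j\bar\pi_{ij}w_j/\mu_i .$$
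For positive vectors, $\|\cdot\|_s$ denotes the power mean of order $s$ with respect to $\mu$ or $\nu$. For $s=0$ it is the geometric mean.

The first lemma is a reverse hypercontractive inequality of the type introduced by Borell [3]. The idea of applying Birkhoff's theorem to the equation of the extremizers is taken from the study of matrix norms in [7].

**Lemma 1.** *If $r\le1$ and $s\triangleq1-\kappa^2(1-r)>0$, then $\|v\|_s\le\|Tv\|_r$ for all $v>0$.*

*Proof.* By continuity, it suffices to prove the inequality for exponents $s'\in(0,s)$. The ratio $\|Tv\|_r/\|v\|_{s'}$ is homogeneous of degree $0$. It is continuous on the simplex, where $Tv>0$, so it has a minimizer $v$.

This minimizer has no zero entry. Indeed, raising such an entry to a small $\tau>0$ would increase the denominator by order $\tau^{s'}$ and the numerator by only $O(\tau)$.

The first-order condition is therefore $v^{s'-1}=c\,T^*\big((Tv)^{r-1}\big)$ for some $c>0$. Since $T$ and $T^*$ fix constant vectors, two applications of (b) give
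$$(1-s')\operatorname{osc}\log v\le\kappa^2(1-r)\operatorname{osc}\log v=(1-s)\operatorname{osc}\log v .$$
Hence $v$ is constant, and the minimum of the ratio is $1$. $\square$

**Lemma 2.** *Let $g=S_2u$ and $r=1-\theta_2$. For every $h\in\mathbb R^N$,*
$$\Gamma(Q(u+h))-\Gamma(Qu)\ \ge\ m\,\frac{\|Te^h\|_r^r-1}{r}\ \ge\ m\log\|Te^h\|_r ,$$
*where the middle term is omitted if $r=0$.*

*Proof.* The function $\psi$ is convex. At $p$, it is touched from above by the smooth function $p'\mapsto e^{p'-A_2p}+\varphi_2^*(A_2p)$. Hence $\psi'(p)=e^{p-A_2p}$.

It follows that $\log\psi'(p)-rp=\theta_2p-A_2p$ is nondecreasing. Integrating, we get for $d$ of either sign
$$\psi(p+d)-\psi(p)\ge\psi'(p)\,\frac{e^{rd}-1}{r},$$
where the fraction is read as $d$ if $r=0$. Now sum over $j$, using $\beta_j\psi'((Qu)_j)=m\nu_j$ and $Q(u+h)-Qu=\log Te^h$. The second inequality is $x-1\ge\log x$. $\square$

### A.3 Proof of Theorem 1(ii)

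Let $\delta_1(f)<\infty$ and $D_f(\lambda)=0$. Put $u=f+\lambda$, $g=S_2u$ and $\hat f=S_1g$, and use the notation attached to $(u,g)$. Fix any optimal $f^\star$, and let $h=f^\star-f$, $r=1-\theta_2$ and $s\in(0,1]$.

The mass equation says that $Z(\hat f,g)=m$. It has two consequences. First,
$$J(\hat f,g)=\Phi_1(\hat f)+\Phi_2(g)+m=\Phi_1(\hat f)+\Gamma(Qu).$$
Second, the convex functions $Z(\cdot,g)$ and $m\log Z(\cdot,g)$ have the same gradient at $\hat f$. Since $\hat f$ minimizes $\Phi_1+Z(\cdot,g)$, it also minimizes $\Phi_1+m\log Z(\cdot,g)$. Comparing with $f+sh=u+sh-\lambda$ gives
$$\Phi_1(\hat f)\le\Phi_1(f+sh)+ms\log\|e^h\|_s-m\lambda .\tag{5}$$

Next, Lemma 2 applied to the increments $-\lambda$ and $h-\lambda$ gives
$$\Gamma(Qu)\le\Gamma(Qf)+m\lambda,\qquad\Gamma(Qu)\le\Gamma(Qf^\star)+m\lambda-m\log\|Te^h\|_r .$$
Average these two inequalities with weights $1-s$ and $s$, and add (5). The terms in $\lambda$ cancel, leaving
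$$\delta_2(g)\le(1-s)\,\delta_1(f)-E_s+ms\log\frac{\|e^h\|_s}{\|Te^h\|_r},\tag{6}$$
where
$$E_s\triangleq(1-s)\Phi_1(f)+s\Phi_1(f^\star)-\Phi_1(f+sh)\ge0 .$$

Take $s=1-\theta_2\kappa^2$. By Lemma 1 the logarithm in (6) is nonpositive, so $\delta_2(g)\le\theta_2\kappa^2\delta_1(f)$. The other half-step contributes the factor $\theta_1\kappa^2$. $\square$

### A.4 Proof of Theorem 1(iii)

Differentiating (b) shows that $T$ and $T^*$ contract $\operatorname{osc}$ by $\kappa$. At the optimal plan, a nonzero $\sigma^2$ is an eigenvalue of $T^*T$ with a nonconstant eigenvector. Hence $\sigma\le\kappa$.

If $\bar\kappa=0$, part (i) gives the result. Otherwise $\theta_1,\theta_2>0$, and $\sigma>0$ because $\pi^\star$ has rank at least two. The constants below depend on the problem and on $f_0$, but not on $t$ or $s$.

Consider the half-step of Appendix A.3 with $f=f_t$ and $t\ge1$. The preceding half-step produced $f=-A_1(p)$, where $p=P(\bar g_{t-1}+\lambda'_{t-1})$. By Proposition 1, we can choose the optimal pair so that
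$$\omega\triangleq\|p-Pg^\star\|_\circ=\operatorname{osc}(p-Pg^\star)=O(\bar\kappa^t).$$
Then $\|h\|_\circ\le\omega$, and $\operatorname{osc}(g-g^\star)\le\omega$ by (3). Hence $\bar\pi=(1+O(\omega))\,\pi^\star/m^\star$ entrywise. The argument of Appendix A.1 also gives $\|\hat f\oplus g-f^\star\oplus g^\star\|_\infty\le\omega$, so $m=(1+O(\omega))\,m^\star$. Put $V\triangleq\operatorname{Var}_\mu h$.

*The term $E_s$.* Let $z$ run from $p_i$ to $(Pg^\star)_i$. Then $y=A_1(z)$ covers the segment from $-f_i$ to $-f_i^\star$. Moreover, $x=e^{z-y}$ belongs to $\partial\varphi_1^*(y)$ and satisfies $x\ge e^{-\omega}\pi^\star_{1,i}/\alpha_i$. For two values $z'>z$,
$$x'-x\ \ge\ x\log(x'/x)\ =\ x\big[(z'-z)-(y'-y)\big]\ \ge\ x\,(\theta_1^{-1}-1)(y'-y).$$
So $\alpha_i\varphi_1^*$ has strong convexity modulus at least $e^{-\omega}\pi^\star_{1,i}(\theta_1^{-1}-1)$ on that segment. Summing over $i$,
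$$E_s\ge\tfrac12ms(1-s)(\theta_1^{-1}-1)(1-O(\omega))\,V .$$

*The logarithmic term.* Up to errors $O((\operatorname{osc}h)^3)$, Taylor's formula gives
$$\log\|e^h\|_s=\langle\mu,h\rangle+\tfrac s2V,\qquad\log\|Te^h\|_r=\langle\mu,h\rangle+\tfrac12V-\tfrac{\theta_2}2\operatorname{Var}_\nu(Th).$$
The entries of $\mu$ are bounded below, so these errors are $O(\omega V)$. Singular values are Lipschitz functions of the matrix, so $\operatorname{Var}_\nu(Th)\le(\sigma^2+O(\omega))V$.

*Conclusion.* Inserting these estimates in (6) gives, for some constant $K$,
$$\delta_2(g)\le(1-s)\delta_1(f)+\tfrac12msV\Big[\theta_2\sigma^2+K\omega-\frac{1-s}{\theta_1}\Big].$$
For large $t$ we may take $1-s=\theta_1(\theta_2\sigma^2+K\omega)<1$. Each half-step then multiplies the gap by at most $\theta_1\theta_2\sigma^2+O(\bar\kappa^t)$. The errors are summable, so $\delta_1(f_t)=O\big((\theta_1\theta_2\sigma^2)^{2t}\big)$.

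Finally, let $w_t=f_t\oplus g_t-f^\star\oplus g^\star$. Since $-\pi_1^\star\in\partial\Phi_1(f^\star)$ and $-\pi_2^\star\in\partial\Phi_2(g^\star)$,
$$\delta_1(f_t)\ge\langle\pi^\star,e^{w_t}-1-w_t\rangle .$$
As $w_t\to0$ and $\pi^\star>0$, this gives $\|w_t\|_\infty^2=O(\delta_1(f_t))$. $\square$

### A.5 Proof of Proposition 2

Let $\mu=(1-\tau,\tau)$ with $\tau$ small. Given a positive $x\in\mathbb R^2$ and $f^\star$ with $-f_i^\star\in\partial\varphi_1(x_i)$, set
$$\alpha=\beta=\mu/x,\qquad g^\star=f^\star,\qquad C=(f^\star-\log x)\oplus(f^\star-\log x).$$
Then $\Delta=0$ and $\pi(f^\star,g^\star)=\mu\otimes\mu$. The marginals of this plan have density $x$, so the pair is optimal.

If the bound in the proposition held, we could differentiate it at $f_0=f^\star$. It therefore suffices to show that the linearized iteration, on the whole space or on an invariant line, has spectral radius larger than $\gamma$.

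**Total variation.** Take $x=(1,\frac12)$ and $f^\star=(0,1)$, so that $0\le C\le4$ and $Qf^\star=(0,-1-\log2)$. For $f=(z,1)$ with $z$ small,
$$S_2f=(-\ell(z),1),\qquad\ell(z)\triangleq\log\big((1-\tau)e^z+\tau\big).$$
The map $c\mapsto\Phi_1(f+c)$ has a kink at $0$, with slopes $-(1+\tau)$ and $-(1-\tau)$. The same holds for $\Phi_2$ at $g=S_2f$. Thus $\Phi_1(f+c)+\Phi_2(g-c)$ is minimal only at $c=0$. This shows that the optimum is unique and that the translation of $\mathcal G$-Sinkhorn vanishes.

The translation of $\mathcal H$-Sinkhorn minimizes $\Phi_1(f+c)+\Gamma(Qf+c)$. At $c=0$, the second term has derivative $1-\tau+\tau e^{\ell(z)}\in(1-\tau,1+\tau)$. So this translation vanishes too.

All three algorithms therefore act by $z\mapsto-\ell(-\ell(z))$. The derivative at $0$ is $(1-\tau)^2$, which exceeds $\gamma$ for small $\tau$.

**Berg entropy.** Take $x=(\tau,\tau^{-2})$. Here $\varphi^*(y)=-\log(1-y)$ is smooth with positive second derivative, so the optimum is unique and all updates are smooth near it. The Hessian of $\Phi_k$ at the optimum is $\operatorname{diag}(w)$, with $w_i=\mu_ix_i$. The slopes of $A_k$ there are $b_i=1/(1+x_i)$. As $\tau\to0$, we have $w_1\to0$, $w_2\to\infty$ and $b\to(1,0)$.

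Let $(\xi,\zeta)$ be a perturbation of $(f^\star,g^\star)$. The linearized operations and their limits are as follows.

- The update $S_2$ sets $\zeta=-\langle\mu,\xi\rangle\,b$, which tends to $(-\xi_1,0)$.
- The $\mathcal G$ translation gives $(\xi+c,\zeta-c)$, where $c=\dfrac{\langle w,\zeta-\xi\rangle}{2(w_1+w_2)}\to\dfrac{\zeta_2-\xi_2}{2}$.
- The $\mathcal H$ half-step replaces $\xi$ by $\xi+c$ and then applies $S_2$. With $k=1-\langle\mu,b\rangle\in[0,1]$, one has $c=-\dfrac{\langle w+k\mu,\xi\rangle}{w_1+w_2+k}\to-\xi_2$.

These limit maps and their mirror images all fix $(\xi,\zeta)=((1,0),(-1,0))$. For each algorithm, the Jacobian of one iteration thus converges to a matrix with eigenvalue $1$. Its spectral radius exceeds $\gamma$ for small $\tau$. $\square$

### A.6 Sharpness

**Proof of Proposition 4.** Choose differentiability points $p$ of $A_1$ and $q$ of $A_2$ with $A_1'(p)A_2'(q)\kappa^2>\gamma$. Let $C_{11}=C_{22}=0$ and $C_{12}=C_{21}=\Delta/2$. Take the constant vectors $f^\star=-A_1(p)$ and $g^\star=-A_2(q)$. Choose constant weights $\alpha,\beta$ such that $Qf^\star=q$ and $Pg^\star=p$. This pair is optimal by (c).

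As $\operatorname{osc}(f-f^\star)\to0$, direct differentiation gives
$$\operatorname{osc}(Qf-Qf^\star)=(\kappa+o(1))\operatorname{osc}(f-f^\star).$$
Let $D_f(\lambda)=0$ and $d=Q(f+\lambda)-Qf^\star$. If $d$ changes sign, then $\|d\|_\infty\le\operatorname{osc}d$, and so
$$\operatorname{osc}(g_\lambda-g^\star)=(A_2'(q)+o(1))\operatorname{osc}d .$$
Otherwise, the termwise equalities in the proof of Proposition 1 give $g_\lambda-g^\star=-d$, and the factor is $1\ge A_2'(q)$.

The other half-step is treated in the same way. Hence one iteration multiplies a sufficiently small oscillation by at least $\gamma$. By (3) the oscillation stays small, and the claim follows by induction. $\square$

**The constant in Theorem 1(i).** Take two equal KL penalties, with $\theta_1=\theta_2=\theta$. Let $\alpha=\beta=(1,\tau)$, $C_{ii}=\log\alpha_i$, $C_{12}=C_{21}=L$ and $f_0=(0,1)$.

As $L\to\infty$, we have $\kappa\to1$, both updates tend to $h\mapsto-\theta h$, and the optimal pair tends to $0$. Letting next $\tau\to0$, the mass equation in the proof of Proposition 3 gives $f_t\to(0,\theta^{2t})$ and $g_t\to(0,-\theta^{2t+1})$. Both sides of the second estimate in (i) then tend to $(1+\theta)\theta^{2t}$.

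## B Appendix of Section 4 – Cost of the iterations

We prove Proposition 7, with the notation of Appendix A.2 attached to $(f,g)$, where $g=S_2f$.

**Existence of a solution.** The left side of (4) equals $\langle\alpha,e^{2(I-\tilde A_1)(z)}\rangle$ at $z=\frac12(Pg-f+\lambda)$. This expression is continuous and preserves order in $z$. It equals $m^\star$ at $z=\frac12(Pg^\star-f^\star)$, where $\tilde A_1z=-f^\star$.

So the left side is nondecreasing in $\lambda$, is at least $m^\star$ for large $\lambda$, and is at most $m^\star$ for very negative $\lambda$. The right side behaves in the opposite way. Hence (4) has a solution.

**The simultaneous update.** By the arithmetic–geometric mean inequality, $J(f',g')$ is bounded above, for every $\lambda$, by the convex function
$$U(f',g',\lambda)\triangleq\Phi_1(f')+\Phi_2(g')+\tfrac m2\langle\mu,e^{2(f'-f)+\lambda}\rangle+\tfrac m2\langle\nu,e^{2(g'-g)-\lambda}\rangle .$$
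The formulas for $f^\lambda$ and $g^\lambda$, together with (4), are the first-order conditions of $U$. Therefore $J(f^\lambda,g^\lambda)\le\min U$.

Let $h=f^\star-f$ and $k=g^\star-g$. If $\kappa>0$, Lemma 1 with $r=1-1/\kappa$ and the reverse Hölder inequality give
$$\|e^h\|_{1-\kappa}\|e^k\|_{1-\kappa}\le\|Te^h\|_{1-1/\kappa}\|e^k\|_{1-\kappa}\le\langle\nu,e^k\,Te^h\rangle=m^\star/m .$$
If $\kappa=0$, then $\bar\pi=\mu\otimes\nu$ and the two ends are equal.

Take $s=(1-\kappa)/2$, evaluate $U$ at $(f+sh,g+sk)$ and minimize in $\lambda$. This gives
$$\begin{aligned}\min U&\le\Phi_1(f+sh)+\Phi_2(g+sk)+m\big(\|e^h\|_{2s}\|e^k\|_{2s}\big)^s\\&\le\Phi_1(f+sh)+\Phi_2(g+sk)+m^{1-s}(m^\star)^s\\&\le(1-s)J(f,g)+sJ^\star .\end{aligned}$$
Thus $\delta_1(f^\lambda)\le\frac{1+\kappa}2\delta_1(f)$.

**The two plain updates.** We claim that $\delta_2(S_2f)\le\theta_2\delta_1(f)$ for every $f$ with finite gap. This is clear if $\theta_2=1$. Otherwise let $r=1-\theta_2>0$. Jensen's inequality gives $\|e^h\|_r\le\|Te^h\|_r$. By Lemma 2,
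$$\begin{aligned}J(f+rh,S_2f)&=\Phi_1(f+rh)+\Gamma(Qf)+m\big(\|e^h\|_r^r-1\big)\\&\le\Phi_1(f+rh)+(1-r)\Gamma(Qf)+r\,\Gamma(Qf^\star)\\&\le J^\star+(1-r)\delta_1(f),\end{aligned}$$
which proves the claim. Applying it on both sides gives $\delta_1(f^+)\le\theta_1\theta_2\,\delta_1(f^\lambda)$, and hence the first inequality of the proposition.

For the second inequality, write $\theta=\theta_1\theta_2$. Then
$$1-\theta\,\frac{1+\kappa}2=(1-\theta)+\theta\,\frac{1-\kappa}2\ \ge\ \frac{(1-\theta)+\theta(1-\kappa^2)}4=\frac{1-\bar\kappa}4 .\qquad\square$$
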